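# Near-Optimal Bayesian Active Learning with Correlated Noise, up to the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian active learning when the test outcomes, given the hypothesis, form a Markov random field on a graph of bounded degree. For such noise, the known competitive ratios grow at least linearly with the number of tests. We give a greedy algorithm, SIG, and analyze it for fields whose correlations are summable. With $n$ hypotheses and unit costs, it comes within $\varepsilon$ of the risk of any adaptive policy, for every bounded loss, at $O(\varepsilon^{-2}\log n)$ times that policy's expected cost. The ratio depends on neither the number of tests nor their noise rates. A variant identifies an equivalence class with error $4\delta$ at $O(\log n\log(1/\delta))$ times the optimal cost for error $\delta$. For Ising noise of degree $\Delta$ and strength $\beta$ we obtain a sharp threshold. If $(\Delta-1)\tanh\beta<1$, both guarantees are achieved in polynomial time. If $(\Delta-1)\tanh\beta>1$, every efficient policy loses a polynomial factor unless NP = RP, even with two hypotheses.

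## 1 Introduction

Which sensor should we read next when nearby sensors tend to fail together? Which question should we ask a subject whose mistakes on similar questions are related? In Bayesian active learning we choose among $N$ costly tests, one at a time, to learn about a hypothesis drawn from a known prior on $n$ candidates. Without noise, an $O(\log n)$ approximation to the optimal policy can be computed [9], and this order is best possible [10].

Golovin, Krause and Ray [1] gave the first competitive guarantee with noise. Their algorithm EC² allows any correlations, since it treats each realization of the noise $\Theta$ as a separate hypothesis. With unit costs its ratio is $O(\log n+\log|\mathrm{supp}(\Theta)|)$. If every pattern of errors is possible, this is of order $N$, which is also achieved by running all tests.

Later guarantees avoid this term by assuming that the tests are independent given the hypothesis [2, 4, 5]. The closest result, due to Chen, Hassani and Krause [3], assumes independence given a root cause. Its ratio is polylogarithmic in the number of root causes and also depends on the noise rate. Local correlations cannot be absorbed into a root cause cheaply. For $N/2$ disjoint pairs of correlated bits, the joint probability matrix has rank $2^{N/2}$, so that many root causes are needed. Other results treat chains with local rewards [6] or functions of independent uniform bits [7]. Markov random fields are used for test selection [8], but we know of no published sublinear competitive ratio for them on general graphs.

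In this paper we show that summable correlations cost only a constant factor. The main step is a *locality inequality*: if no test together with its neighbors says much about the hypothesis, then no cheap adaptive policy does. It leads to the **S**tar **I**nformation **G**ain algorithm (SIG), which is $O(\log n)$-competitive for any fixed additive slack in the risk. For Ising noise the result holds throughout the uniqueness regime of the $\Delta$-regular tree, apart from its boundary. Beyond that regime the inequality is false, and choosing tests is intractable.

The same threshold governs approximate counting [11–15], and we use tools from that literature on both sides. Our inequality is related to Dobrushin's comparison theorem [17] and to the subadditivity of Hellinger distance over Bayesian networks [16]. It differs in charging only for the tests that an adaptive policy runs, and in allowing arbitrarily rare outcomes.

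## 2 Bayesian Active Learning with Markov Random Field Noise

A hypothesis $H$ is drawn from a known prior on $n\ge2$ values. Test $t\in[N]$ costs $c(t)>0$ and reveals $X_t$, which takes one of $\ell$ values. Repeating a test gives the same outcome. Given $H=h$, the vector $X$ has law $P_h$.

A policy $\pi$, possibly randomized, chooses tests adaptively. Its *transcript* consists of its coins, tests and outcomes. We write $\mu^\pi$ for the law of the transcript when $X\sim\mu$, and $c_\mu(\pi)$ for the expected cost under $\mu$. The expected cost under the model is $c(\pi)$. Given a loss $L(d,h)\in[0,1]$, the *risk* $R(\pi)$ is the expected loss of the best decision $d$ based on the transcript.

**The noise model.** Fix a graph $G$ on the tests with maximum degree $\Delta$. The *star* $S_t$ consists of $t$ and its neighbors. Let $f$ range over the cliques of $G$ with at least two vertices. Let $\mathcal J$ be a convex set of tuples $(J_f)$ of functions with $|J_f(x_f)|\le\beta$. Let $\mathcal C$ be the class of distributions

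$$\mu(x)\propto\prod_t\phi_t(x_t)\,\exp\Big(\sum_fJ_f(x_f)\Big),\qquad (J_f)\in\mathcal J,\quad \phi_t\ge0 .$$

We assume $P_h\in\mathcal C$ for every $h$. Both $\phi$ and $J$ may depend on $h$. Since the $\phi_t$ are arbitrary, $\mathcal C$ is closed under conditioning on outcomes. The empty graph gives all noiseless and all conditionally independent models.

We measure correlation by a symmetric nonnegative matrix $A$, with $A_{tt}=1$, such that

$$\big\|\mu(X_s\in\cdot\mid X_t=a)-\mu(X_s\in\cdot\mid X_t=b)\big\|_{TV}\le A_{st}\tag{2.1}$$

for all $\mu\in\mathcal C$ and all outcomes $a,b$ possible under $\mu$. The *susceptibility* is $\chi=\max_s\sum_tA_{st}$.

To allow non-uniform costs, put $c^+(t)=\max_{s\in S_t}c(s)$, and let $\kappa$ satisfy

$$c^+(s)\le\kappa\, c(s),\qquad \sum_tA_{st}c^+(t)\le\kappa\chi\, c(s)\qquad\text{for all } s.$$

We may take $\kappa=1$ for unit costs, and also for arbitrary costs on the empty graph. Our bounds are stated in terms of

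$$\Lambda=C(\Delta,\beta)\,\kappa\chi^2,$$

where $C(\Delta,\beta)$ is a sufficiently large constant depending only on $\Delta$ and $\beta$.

**Ising noise.** In an *Ising instance* the outcomes are $\pm1$, and the interactions are $J_{st}x_sx_t$ on edges, with $|J_{st}|\le\beta$. This includes correlated label flips $X_t=h(t)\Theta_t$, where $\Theta$ follows an Ising model.

**Proposition 1.** *Fix $\Delta,\beta$ with $(\Delta-1)\tau<1$, where $\tau=\tanh\beta$. For Ising instances we may take $\chi\le1+\Delta\tau/(1-(\Delta-1)\tau)$. The probability of any partial observation under $P_h$ can be computed within a factor $1\pm\zeta$ in time polynomial in the input size and $1/\zeta$.*

This is a standard consequence of [11, 12]; see Appendix A.1.

## 3 The Locality of Information and the SIG Algorithm

Choosing single tests by information gain can fail here. Two neighboring tests may each be a fair coin under both hypotheses, while the chance that they agree depends on $H$. Such complementarities are also behind the lower bounds for myopic policies in [1]. We show that looking at stars is enough to overcome them.

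**Theorem 2 (Locality).** *Suppose that $I(H;X_{S_t})\le\rho\,c(S_t)$ for every $t$. Then there is a distribution $Q$ on outcome vectors such that every policy $\pi$ satisfies*

$$\mathbb E_H\big\|P_H^\pi-Q^\pi\big\|_{TV}^2\le\Lambda\rho\,c_Q(\pi).$$

The hypotheses need not be close to $Q$. Their full outcome vectors may be perfectly distinguishable, and each may differ greatly from $Q$ at some tests. The theorem says that a cheap policy cannot find these differences, even by following what it sees in the noise. We prove it in Appendix A.3.

**The SIG algorithm.** Given a budget $B>0$ and $\varepsilon\in(0,1)$, set $\theta=\varepsilon^2/(16\Lambda B)$.

> 1. Run every test of cost at most $B/N$.
> 2. Given the observations $\psi$, compute for each $t$ a score $\hat I_t$ within $\theta c(S_t)/2$ of $I(H;X_{S_t}\mid\psi)$.
> 3. If $\max_t\hat I_t/c(S_t)\le\theta$, stop. Otherwise run the unobserved tests of a maximizing star and return to step 2.

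A fully observed star has information zero, and every other star costs more than $B/N$. So there are at most $N$ rounds, and additive accuracy $\varepsilon^2/(32\Lambda N)$ suffices. Each score is a sum of at most $n\ell^{\Delta+1}$ terms. Relative errors $\zeta$ in the probabilities change it by $O(\zeta\log(n\ell^{\Delta+1}))$. Thus SIG needs inference only to inverse-polynomial relative accuracy.

**Theorem 3.** *For every loss with values in $[0,1]$ and every policy $\pi^*$ with $c(\pi^*)\le B$,*

$$R(\pi_{SIG})\le R(\pi^*)+\varepsilon,\qquad c(\pi_{SIG})\le\Big(1+\frac{32\Lambda\ln n}{\varepsilon^2}\Big)B .$$

*For unit-cost Ising instances with fixed $\Delta,\beta$ satisfying $(\Delta-1)\tanh\beta<1$, we have $\Lambda=O(1)$, and SIG runs in polynomial time.*

*Proof.* Each chosen star has information at least $\theta c(S_t)/2$. By the chain rule, the expected sum of these informations is at most $\ln n$. This gives the cost bound.

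Now condition on the final observations $\psi$. The conditional model satisfies the assumption of Theorem 2 with $\rho=2\theta$. Run $\pi^*$ from scratch on the same $X$. Let $b$ be its conditional expected cost and $e$ the conditional expected loss of its decision. We claim that the best decision given $\psi$ has loss at most $e+2\eta$, where $\eta=\sqrt{2\Lambda\rho b}$. This is clear if $b=0$.

Otherwise, let $\pi'$ follow $\pi^*$ but halt before its cost would exceed $b/\eta$. It halts early with probability at most $\eta$. Put $v=\mathbb E_H\|P_H^{\pi'}-Q^{\pi'}\|_{TV}$, in the conditional model. Then $c_Q(\pi')\le b+vb/\eta$. Theorem 2 gives $v^2\le\frac{\eta^2}{2}(1+v/\eta)$, and hence $v\le\eta$. A transcript drawn from $Q^{\pi'}$ independently of $H$ cannot improve on the best decision given $\psi$. The claim follows.

Finally, $\mathbb Eb\le B$, so Jensen's inequality gives $\mathbb E[2\eta]\le2\sqrt{4\Lambda\theta B}=\varepsilon$. The statement about Ising instances follows from Proposition 1. ∎

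SIG does not use the loss, so one run serves all decision problems. The benchmark of [1] is the cheapest policy that reproduces the decision based on all tests. If $B$ is its cost, SIG comes within $\varepsilon$ of the risk attained by running every test.

The noise may also have a global component. If the outcomes have a law in $\mathcal C$ given $H$ and a further variable with $s$ values, we include that variable in the hypothesis, and $\ln n$ becomes $\ln(ns)$.

## 4 Equivalence Class Determination with Small Error

Suppose that the hypotheses are partitioned into classes and we want the class $Y$ of $H$. For a small target error $\delta$, Theorem 3 pays $\delta^{-2}$. We reduce this to $\log(1/\delta)$ by giving more weight to the classes that have become unlikely.

**Theorem 4.** *Let $0<\delta\le1/2$, and suppose some policy of expected cost at most $B$ finds $Y$ with error probability at most $\delta$. Then reweighted SIG has error probability at most $4\delta$ and expected cost*

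$$O\big(\Lambda\log n\,\log(1/\delta)\big)\,B .$$

*On the Ising instances of Theorem 3 it runs in time polynomial in the input size and $1/\delta$.*

**Reweighted SIG.** Put $\alpha=40^{-3}/\Lambda$. Hats on probabilities denote estimates within a factor $1.01$. First run all tests of cost at most $B/N$. Then perform up to $T=\lceil112\ln(1/\delta)\rceil$ phases, and output a class of largest posterior probability. (Approximate ties are treated in Appendix A.4.)

Let $q=1-\max_yP(Y=y\mid\psi)$ at the start of a phase, and stop if $q=0$. The phase uses a model $P^w$ and a statistic $r$, which is updated as $\psi$ grows.

- If $\hat q\ge1/4$, let $P^w=P$ and $r=1-\max_yP(Y=y\mid\psi)$.
- If $\hat q<1/4$, let $y^*$ be the most likely class at the start of the phase. Obtain $P^w$ by multiplying the weight of each hypothesis outside $y^*$ by $1/\hat q$. Let $r=P(Y\ne y^*\mid\psi)$.

Repeat steps 2 and 3 of SIG for $P^w$, with the varying threshold $\theta=\alpha\delta/(4B\hat r)$. If step 3 stops, the whole algorithm stops. The phase is *completed* once $\hat r/\hat q\notin(1/2,3/2)$, or once the scores of its chosen stars sum to more than $15\ln n$. The analysis is in Appendix A.4.

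## 5 Beyond the Uniqueness Threshold

The condition on $\beta$ cannot be relaxed past its boundary.

**Theorem 5.** *Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There are constants $B$ and $c_0>0$ with the following property. Consider unit-cost Ising instances with two equally likely hypotheses, in which some $B$ tests determine $H$ with error at most $0.01$. Unless NP = RP, no randomized polynomial-time policy has expected cost at most $N^{c_0}$ and 0–1 risk at most $1/4$ on all sufficiently large such instances.*

Inference is hard in this regime as well, but that does not by itself imply the theorem. The policy sees genuine outcomes, which a reduction must somehow supply, and we do not charge it for computing its final decision.

Locality fails at the same point, with no complexity assumption.

**Theorem 6.** *For the same $\Delta,\beta$ and every fixed $m$, there are arbitrarily large unit-cost Ising instances with two equally likely hypotheses in which every set $V$ of $m$ tests has $I(H;X_V)\le N^{-\Omega(1)}$, while some $O(\log^2N)$ tests determine $H$ with error at most $0.01$.*

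Taking $m=\Delta+1$ shows that the constant in Theorem 2 must then grow polynomially with $N$. Both theorems are proved in Appendix B.

## 6 Conclusions

For Markov random field noise with summable correlations, greedy selection of stars is logarithmically competitive with the best adaptive policy. For Ising noise this holds up to a sharp threshold, where both tractability and the locality of information break down.

Unlike the guarantee of [1], ours allows slack in the risk. It also depends on how quickly costs vary along the graph, and it assumes the Markov property for the observed outcomes. We leave open the critical case $(\Delta-1)\tanh\beta=1$ and the best ratio for fields with unobservable vertices.

## A Additional Proofs

In this appendix, $\lesssim$ and $\asymp$ hide factors that depend only on $\Delta$ and $\beta$.

### A.1 Proof of Proposition 1

We use Weitz's identity [11], in its form for arbitrary fields and couplings [12]. The marginal at $s$ equals the root marginal on the tree of self-avoiding walks from $s$. The tree inherits the fields, couplings and pinned values. It also has extra leaves, with fixed values, where a walk closes a cycle.

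On a tree, the spins along a path form a Markov chain. Each step contracts total variation by a factor of at most $\sup_z\frac12|\tanh(z+\beta)-\tanh(z-\beta)|=\tau$. Change the pinned copies of $t$ one at a time. This shows that (2.1) holds with

$$A_{st}=\sum_{\text{self-avoiding walks from } s \text{ to } t}\tau^{\text{length}}.$$

This matrix is symmetric, and its row sums are at most $1+\sum_{j\ge1}\Delta(\Delta-1)^{j-1}\tau^j$.

For inference, cut the tree at depth $j$ and pin the free vertices at that depth arbitrarily. The marginal $p_u$ of each child $u$ of the root, within its own subtree, changes by at most $((\Delta-1)\tau)^{j-1}$. The root probability of $a$ is proportional to $\phi_s(a)\prod_u\sum_bp_u(b)e^{J_{su}ab}$, and each sum lies in $[e^{-\beta},e^\beta]$. So the relative error at the root also decays exponentially in $j$. Take $j=O(\log(N/\zeta))$ and multiply conditional probabilities. ∎

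### A.2 Three lemmas

Let $\mathrm{He}(p,q)=\|\sqrt p-\sqrt q\|_2$. Its square is jointly convex, is at most the KL divergence, is subadditive over products, and does not increase under marginalization. Write $p^g$ for the distribution proportional to $pe^g$.

**Lemma 7.** *If $|g|\lesssim1$ and $0\le F\lesssim1$, then:*

- *(a) $\mathbb E_pF\lesssim\mathbb E_qF+\mathrm{He}^2(p,q)$.*
- *(b) $\mathrm{He}(p^g,q^g)\lesssim\mathrm{He}(p,q)$.*
- *(c) $\mathrm{He}^2(p,p^g)\asymp\mathrm{Var}_p\,g$.*
- *(d) For positive joint laws, $\mathbb E_{z\sim p}\mathrm{He}^2(p(\cdot|z),q(\cdot|z))\le4\,\mathrm{He}^2(p,q)$.*

*Proof.* For (a), use $p\le2q+2(\sqrt p-\sqrt q)^2$.

For (b), apply $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$ to $\sqrt p\,e^{g/2}$ and $\sqrt q\,e^{g/2}$.

The same inequality, applied to $\sqrt p$ and $\sqrt p\,e^{(g-\mathbb E_pg)/2}$, gives the upper bound in (c). For the lower bound put $k=\ln\mathbb E_pe^g$. Then $\mathrm{He}^2(p,p^g)=\mathbb E_p(e^{(g-k)/2}-1)^2\gtrsim\mathbb E_p(g-k)^2\ge\mathrm{Var}_p\,g$.

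In (d), the left side is $\mathrm{He}^2(p,\tilde q)$ for $\tilde q(z,a)=p(z)q(a|z)$. Since $\mathrm{He}(q,\tilde q)\le\mathrm{He}(p,q)$, the triangle inequality finishes the proof. ∎

For a set $f$ of tests, put $A_{sf}=\sum_{t\in f}A_{st}$. Write sd for standard deviation.

**Lemma 8.** *Under any $\mu\in\mathcal C$, every function $g$ satisfies $\mathrm{sd}(\mathbb E[g(X_f)\mid X_s])\le A_{sf}\,\mathrm{sd}(g(X_f))$.*

*Proof.* This is trivial if $s\in f$. Otherwise, note that the support of $\mu$ is a product set and that $\mathcal C$ is closed under conditioning. Changing the coordinates of $f$ one at a time shows that the kernel from $X_f$ to $X_s$ contracts total variation by a factor of at most $A_{sf}$. Coupling them one at a time shows the same for the kernel from $X_s$ to $X_f$.

The round-trip kernel on $X_s$ therefore contracts the oscillation of functions by a factor of at most $A_{sf}^2$. Its eigenvalues on mean-zero functions are at most $A_{sf}^2$. The largest of them is the squared norm of conditional expectation on mean-zero functions. ∎

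The next lemma is a form of the Hellinger chain rule of [18].

**Lemma 9.** *Let $Q$ be positive. If $\pi$ runs test $s_i$ after observing $\psi_i$, then*

$$\|P^\pi-Q^\pi\|_{TV}^2\le5\,\mathbb E_Q\sum_i\mathrm{He}^2\big(P(X_{s_i}|\psi_i),Q(X_{s_i}|\psi_i)\big).$$

*Proof.* Let $\Phi(z)=(1-z)_+^2$. For $z,r\ge0$,

$$\Phi(zr)\le\Phi(z)+z\Phi'(z)(r-1)+(r-1)^2 .$$

For $z\le1$ this holds because $\Phi'$ is 2-Lipschitz. For $z>1$ it holds because $\Phi(zr)\le\Phi(r)$.

Let $Z$ be the square root of the likelihood ratio of the transcript. A step with squared Hellinger distance $d_i$ multiplies $Z$ by a factor $r$ with conditional moments $\mathbb E_Q(r-1)=-d_i/2$ and $\mathbb E_Q(r-1)^2=d_i$. As $|z\Phi'(z)|\le1/2$, at termination $\mathbb E_Q\Phi(Z)\le\frac54\mathbb E_Q\sum_id_i$. The total variation distance is $\mathbb E_Q(1-Z^2)_+\le2\sqrt{\mathbb E_Q\Phi(Z)}$. ∎

### A.3 Proof of Theorem 2

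We may assume that all single-site factors are positive. The general case follows by perturbing them and passing to a convergent subsequence of the resulting distributions $Q$, since all quantities in the theorem are continuous.

Put $\gamma_t=I(H;X_{S_t})$. Let $P_{h,t}$ be the marginal of $P_h$ at $t$. Let $\nu_t=\mathbb E_HP_{H,t}$ and $\nu=\bigotimes_t\nu_t$. Norms of functions are taken in $L^2(\nu)$.

**Step 1: the reference distribution.** Expand the interactions of $P_h$ in their Hoeffding decomposition under $\nu$, and absorb the single-site terms. Subsets of cliques are cliques, so

$$P_h(x)\propto\prod_tu_{h,t}(x_t)\exp\Big(\sum_fK_{h,f}(x_f)\Big).\tag{A.1}$$

Here $u_{h,t}$ is a probability vector, $|K_{h,f}|\lesssim1$, and $K_{h,f}$ has $\nu$-mean zero in each argument. Terms belonging to different cliques are orthogonal.

Define $Q$ by (A.1) with $\bar u_t=\mathbb E_Hu_{H,t}$ and $\bar K_f=\mathbb E_HK_{H,f}$. The map from $J$ to $K$ is linear and $\mathcal J$ is convex. Hence any convex combination of the $K_h$, with any single-site factors, gives a member of $\mathcal C$.

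Bounded interactions also give the following fact.

> $(*)$ In any such distribution, the law of at most $\Delta+1$ coordinates, conditioned on any set of other coordinates, is pointwise $\asymp$ the product of their normalized single-site factors.

In particular $P_{h,t}\asymp u_{h,t}$. Averaging over $h$ gives $\nu_t\asymp\bar u_t$.

**Step 2: a star controls its parameters.** We claim that

$$\mathbb E_H\Big[\mathrm{He}^2(u_{H,t},\bar u_t)+\sum_{f\ni t}\|K_{H,f}-\bar K_f\|^2\Big]\lesssim\gamma_t .\tag{A.2}$$

Fix $h,h'$. Let $p,p'$ be their marginals on $S_t$, and let $u,u'$ be their factors at $t$. Put

$$\epsilon=\mathrm{He}^2(p,p')+\sum_{s\in S_t}\mathrm{He}^2(P_{h,s},\nu_s).$$

Write $a$ for the outcome at $t$ and $z$ for the outcomes at its neighbors. Let $g(a,z)=\sum_{f\ni t}K_{h,f}$, define $g'$ likewise for $h'$, and put $D=g-g'$.

Given $z$, the two conditional laws of $X_t$ are $u^{g(\cdot,z)}$ and $(u')^{g'(\cdot,z)}$. Tilt both by $-g'(\cdot,z)$. Lemma 7(b,d) gives

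$$\mathbb E_{z\sim p}\,\mathrm{He}^2\big(u^{D(\cdot,z)},u'\big)\lesssim\epsilon .\tag{A.3}$$

Apply this to independent $z,z'\sim p$. The triangle inequality, Lemma 7(c) and $u^{D(\cdot,z)}\asymp u$ give

$$\mathbb E_{z,z'}\mathrm{Var}_{a\sim u}\big(D(a,z)-D(a,z')\big)\lesssim\epsilon .$$

With an independent copy $a'$ of $a$, the left side is the expectation of a bounded nonnegative function of $(a,a',z,z')$. By $(*)$, the bound persists when all coordinates are drawn independently from the marginals of $P_h$. By Lemma 7(a), it persists when they are drawn from $\nu$. Under $\nu$, the function $D$ has mean zero in $a$ and in $z$, so the left side equals $2\|D\|^2$. Thus

$$\sum_{f\ni t}\|K_{h,f}-K_{h',f}\|^2=\|D\|^2\lesssim\epsilon .$$

Next, (A.3), Lemma 7(c), $(*)$ and Lemma 7(a) give

$$\mathrm{He}^2(u,u')\lesssim\epsilon+\mathbb E_{a\sim u,\,z\sim p}D(a,z)^2\lesssim\epsilon+\|D\|^2\lesssim\epsilon .$$

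Now draw $h,h'$ independently from the prior. The mean KL divergence of $p$ from the predictive law of $X_{S_t}$ is $\gamma_t$. The triangle inequality and marginalization therefore give $\mathbb E\epsilon\lesssim\gamma_t$. Jensen's inequality in $h'$ yields (A.2).

**Step 3: one test after arbitrary observations.** Fix observations $\psi$ and an unobserved test $s$. Let $w_{h,f}(\psi)$ be the mean of $(K_{h,f}-\bar K_f)^2$ when observed coordinates take their values in $\psi$ and the others are drawn from $\nu$. We claim that

$$\mathrm{He}\big(P_h(X_s|\psi),Q(X_s|\psi)\big)\lesssim\sum_fA_{sf}\sqrt{w_{h,f}(\psi)}+\sum_tA_{st}\,\mathrm{He}(u_{h,t},\bar u_t).\tag{A.4}$$

Join $Q$ to $P_h$ by a path in $\mathcal C$, and condition every point of the path on $\psi$. Suppose the derivative of the unnormalized log-density along the path is $\sum_je_j$, where $e_j$ depends only on the tests in a set $f_j$. Then the square root of the law of $X_s$ moves with Euclidean speed

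$$\tfrac12\,\mathrm{sd}\Big(\mathbb E\Big[\sum_je_j\,\Big|\,X_s\Big]\Big)\le\tfrac12\sum_jA_{sf_j}\mathrm{sd}(e_j),$$

by Lemma 8. The path has two legs, each parametrized by $\lambda\in[0,1]$.

On the first leg, keep $\bar u$ and move linearly from $\bar K$ to $K_h$. The terms are $K_{h,f}-\bar K_f$. By $(*)$ and $\bar u_t\asymp\nu_t$, their second moments are $\lesssim w_{h,f}(\psi)$.

On the second leg, keep $K_h$ and use factors $v_t$ given by $\sqrt{v_t}=(1-\lambda)\sqrt{\bar u_t}+\lambda\sqrt{u_{h,t}}$. Each $v_t$ has total mass in $[1/2,1]$. The term at $t$ is $2(\sqrt{u_{h,t}}-\sqrt{\bar u_t})/\sqrt{v_t}$. It is constant if $t$ is observed. Otherwise, by $(*)$, its second moment is $\lesssim\mathrm{He}^2(u_{h,t},\bar u_t)$. Integrating the speed proves (A.4).

The coefficients $A_{sf}$ and $A_{st}$ in (A.4) have sum $\lesssim\chi$. Put $w_f=\mathbb E_Hw_{H,f}$, always averaging over the original prior. Cauchy–Schwarz and (A.2) give

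$$\mathbb E_H\,\mathrm{He}^2\big(P_H(X_s|\psi),Q(X_s|\psi)\big)\lesssim\chi\Big(\sum_tA_{st}\gamma_t+\sum_fA_{sf}w_f(\psi)\Big).\tag{A.5}$$

**Step 4: summing along the policy.** By Lemma 9, it remains to sum (A.5) over a run of $\pi$ under $Q$. The law of this run does not depend on $H$, and we may assume that it repeats no test.

If no test of $f$ has been run, then (A.2) gives $w_f(\psi)=w_f(\emptyset)\lesssim\gamma_t$ for every $t\in f$. Such cliques contribute $\lesssim\sum_tA_{st}\gamma_t$ to the bracket in (A.5).

Once a test of $f$ has been run, $w_f$ may be large, and the policy may react to this. However, $Q(X_s=a\mid\psi)\lesssim\nu_s(a)$ by $(*)$. So each further observation in $f$ multiplies $w_f$ by at most a constant in conditional expectation, and observations outside $f$ leave it unchanged. There are at most $\Delta+1$ changes.

Condition on the history at which the policy first chooses a test $s\in f$. The expected maximum of $w_f$ over the rest of the run is then $\lesssim w_f(\emptyset)\lesssim\gamma_s$. Whatever tests follow, their coefficients $A_{s'f}$ sum to at most $|f|\chi$, by symmetry of $A$. The later contribution of $f$ to the brackets is therefore $\lesssim\chi\gamma_s$ in expectation. We charge it to $s$, which lies in at most $2^\Delta$ cliques. Altogether,

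$$\mathbb E_H\|P_H^\pi-Q^\pi\|_{TV}^2\lesssim\chi\,\mathbb E_Q\sum_{s\text{ run}}\Big(\sum_tA_{st}\gamma_t+\chi\gamma_s\Big).$$

Since $\gamma_t\lesssim\rho\,c^+(t)$, the right side is $\lesssim\kappa\chi^2\rho\,c_Q(\pi)$. ∎

### A.4 Proof of Theorem 4

Let $\pi^*$ be the comparison policy. Given our observations $\psi$, let $b$ be its conditional expected cost and $e$ its conditional error probability, both under $P$.

While a phase is in progress, $r$ is the current posterior error. In a phase of the first kind, $r\ge1/10$. In a phase of the second kind, $r<0.38$, and the odds against $y^*$ under $P^w$ are $r/(\hat q(1-r))\in[1/4,4]$.

**Lemma 10.** *During a phase, suppose every star has conditional information at most $\rho\,c(S_t)$ under $P^w$. If $\rho b\le\alpha$, then $r\le2e$.*

*Proof.* Put $\eta=1/40$. Halt $\pi^*$ before its cost would exceed $b/\eta$. Under $P(\cdot\mid\psi)$ this happens with probability at most $\eta$. Apply Theorem 2 to $P^w(\cdot\mid\psi)$. The mean total variation distance between the halted transcript and its law under $Q$ is at most $\sqrt{\Lambda\rho b/\eta}\le\eta$.

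In a phase of the first kind, this gives $e\ge r-2\eta\ge r/2$.

In a phase of the second kind, consider the event that $\pi^*$ outputs $y^*$ without being halted. Let $a$ and $a'$ be its probabilities given $Y=y^*$ and given $Y\ne y^*$. They are the same under $P$ and $P^w$. Both conditions have $P^w$-probability at least $1/5$, so $|a-a'|\le10\eta$. Given $Y=y^*$, halting has probability at most $2\eta$. As $1-r\ge r$, we get $e\ge r(1-a-2\eta)+ra'\ge(1-12\eta)r\ge r/2$. ∎

Let $\rho$ and $\hat\rho$ be the largest true and estimated ratios of information to cost. Then $\rho\le2\max(\hat\rho,\theta)$. The score of a chosen star is at most twice its information.

**Cost.** Put $M=b+2Be/\delta$. This is the conditional expectation of a fixed nonnegative random variable $M^*$ with $\mathbb EM^*\le3B$.

Suppose a star is chosen. If $2\hat\rho b>\alpha$, then $1/\hat\rho<2b/\alpha$. Otherwise Lemma 10 gives $r\le2e$, so $1/\hat\rho<1/\theta\le8.08Be/(\alpha\delta)$. In both cases the star costs at most $5M\hat I_t/\alpha$.

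The chosen scores are determined by the history. They sum to at most $17\ln n$ in each phase, since the last is at most $2\ln n$. By the tower rule, the total expected cost is at most

$$B+\frac5\alpha\,\mathbb E\Big[M^*\sum\hat I_t\Big]\le B+\frac{255\,T\ln n}{\alpha}\,B .$$

**Error when step 3 stops.** Here $\rho\le2\theta\le\alpha\delta/(1.9Br)$. By Lemma 10, either $r\le2e$ or $b>1.9Br/\delta$. Hence $r\le2e+\delta b/(1.9B)$. These runs contribute at most $2.6\delta$ to the Bayes error.

**Error when all phases are completed.** Condition on the start of a phase. At that time $P\le3P^w$ pointwise. Under $P^w$, the informations of the chosen stars have expected sum at most $\ln n$. So under $P$ their scores have expected sum at most $6\ln n$, and the sum exceeds $15\ln n$ with probability at most $2/5$.

Let $u$ be the value of $r/q$ when the phase ends, for any reason. As $r$ is a bounded supermartingale, $\mathbb Eu\le1$. If $u\notin(0.52,1.47)$, then $\sqrt u\le0.982(1+u)/2$. A completed phase with $u\in(0.52,1.47)$ must have exceeded the limit on scores. Using $\sqrt u\le(1+u)/2$ in that case,

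$$\mathbb E[\sqrt u\,;\text{ completed}]\le0.982+0.018\cdot1.235\cdot\tfrac25<0.991 .$$

The posterior error at the end of the phase is at most $uq$. Let $q_T$ be the posterior error after $T$ completed phases. By induction, $\mathbb E[\sqrt{q_T}\,;\,T\text{ phases completed}]\le0.991^T\le\delta$. Since $q_T\le\sqrt{q_T}$, these runs contribute at most $\delta$.

The Bayes error is thus at most $3.6\delta$. With approximate inference, we output the class whose estimated error is smallest. This multiplies the error by at most $1.01^2$, which leaves it below $4\delta$. Finally, $\theta\ge\alpha\delta/(5B)$, so inverse-polynomial accuracy suffices as in §3. ∎

## B Bad Examples Beyond the Threshold

Assume $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. Decreasing $\beta$ slightly, we may take $e^\beta$ rational. We use two published results.

**Gadgets [15], building on [13, 14].** There is an efficiently approximable constant $\omega\in(0,1)$ with the following property. Given $k$ and $\xi$, a randomized algorithm constructs, in time $\mathrm{poly}(k,1/\xi)$, a graph of maximum degree $\Delta$ with at least $k$ *terminals* of degree at most $\Delta-1$. With probability at least $3/4$, under the zero-field Ising measure $\Gamma$ with coupling $\beta$, the law of the terminals is pointwise within a factor $1\pm\xi$ of an equal mixture of two product laws. In one all spins have mean $\omega$, and in the other all have mean $-\omega$.

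(In [15] this is stated for bipartite antiferromagnets, conditionally on the phase. Flipping one side and using global spin symmetry gives the form above.)

**Sampling [19, 20].** Zero-field ferromagnetic Ising measures can be sampled within total variation distance $\xi$ in time polynomial in their size and $1/\xi$.

For $\sigma=\pm1$, define $\Gamma_\sigma$ by drawing the terminals independently with mean $\sigma\omega$, and drawing the other spins from $\Gamma$ given the terminals. Then $\Gamma$ is pointwise within $1\pm\xi$ of $(\Gamma_++\Gamma_-)/2$. To sample $\Gamma_\sigma$, sample $\Gamma$ and flip all spins if the sum of the terminals has the wrong sign. The error is $O(\xi)+e^{-\Omega(k)}$.

**Lemma 11.** *Let $F_+,F_-$ be quadratic polynomials on $\{\pm1\}^v$ with coefficients at most $a$ in absolute value. In time $\mathrm{poly}(v,a,1/\xi)$ we can build an Ising instance from $v$ copies of one gadget, with the following property whenever the gadget construction succeeds. For $h=\pm1$, the law $P_h$ is within $\xi$ in total variation of this experiment: draw $\sigma$ with probability proportional to $e^{F_h(\sigma)}$, and then draw each copy $i$ independently from $\Gamma_{\sigma_i}$.*

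*Proof.* Drop constant terms, and take a gadget with at least $vL$ terminals. For a monomial $b\sigma_i\sigma_j$, join $L$ unused terminals of copy $i$ to $L$ unused terminals of copy $j$ by a matching with couplings $b/(\omega^2L)$. For a monomial $b\sigma_i$, put the field $b/(\omega L)$ on $L$ unused terminals. Degrees remain at most $\Delta$, and for large $L$ the new couplings are at most $\beta$ in absolute value. Let $U_h(x)$ be the sum of the added terms, so that $P_h\propto\Gamma^{\otimes v}e^{U_h}$.

Choose the gadget's accuracy to be a small multiple of $\xi/v$. Replacing each $\Gamma$ by $(\Gamma_++\Gamma_-)/2$ then changes $P_h$ by at most $\xi/2$.

Given the mixture indices $\sigma$, the variable $Y=U_h-F_h(\sigma)$ is a sum of independent centered terms. Hoeffding's lemma gives $\mathbb Ee^{2Y}\le e^{2s^2}$ with $s^2=O(v^2a^2/L)$. Since $\mathbb Ee^Y\ge1$, we have $\mathbb E|e^Y-1|\le\sqrt{e^{2s^2}-1}$ for every $\sigma$. So replacing $e^{U_h}$ by $e^{F_h(\sigma)}$ changes the normalized law by $O(s)$. A polynomial $L$ makes this at most $\xi/4$. Rounding the parameters to polynomially many bits costs at most another $\xi/4$. ∎

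We encode circuits by quadratic penalties, with one variable per wire. In 0–1 notation, an AND gate $z=xy$ has penalty $xy-2xz-2yz+3z$, and a NOT gate has penalty $(x+z-1)^2$. The total penalty vanishes on correct computations and is at least 1 elsewhere.

**Proof of Theorem 5.** Suppose that such a policy exists. We use it to shorten a list of formulas while keeping a satisfiable member, in the spirit of [22].

For a formula $\varphi(y)$, consider the circuit that accepts $(y_0,y)$ if either $y_0=0$ and $y=0$, or $y_0=1$ and $\varphi(y)$ holds. Let $E_\varphi$ be its gate penalty plus a unit penalty for rejection. The computation on the all-zero input is a zero of $E_\varphi$, which we call the *default*. If $\varphi$ is unsatisfiable, it is the only zero. Otherwise there is also a zero with $y_0=1$.

Take $k^3$ formulas whose circuits have at most $k$ wires each. Give them disjoint variables, and let $\sigma_{j,0}$ be the $\pm1$ version of $y_0$ in formula $j$. With $W=2k^4$, put

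$$F_h=\sum_j\big(hW\sigma_{j,0}-3WE_{\varphi_j}\big).$$

Apply Lemma 11 with $\xi=1/k$. Then $N\le k^{O(1)}$, and we choose $c_0$ so that $N^{c_0}\le k$. Call the tests belonging to one formula a *component*.

Under the law proportional to $e^{F_h}$, both of the following hold with probability at least $1-k^32^ke^{-W}$:

- every unsatisfiable component is in its default state;
- every satisfiable component has $\sigma_{j,0}=h$.

Suppose some formula is satisfiable. The majority of a constant number $B$ of terminals in its copy for $\sigma_{j,0}$ equals $H$ with probability at least $0.99$, for large $k$. So the assumed guarantee applies.

Let $P_0$ draw all copies independently, according to the default states. We can sample $P_0$ efficiently, up to error $o(1)$. On the unsatisfiable components, both $P_+$ and $P_-$ are within $o(1)$ of $P_0$.

If the policy stops without testing a satisfiable component with probability $p$, its risk is therefore at least $p/2-o(1)$. Hence $p\le1/2+o(1)$. It runs more than $8k$ tests with probability at most $1/8$. So it selects a test in a satisfiable component within $8k$ steps with probability at least $3/8-o(1)$.

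This last event depends only on the policy's coins and on the unsatisfiable components. It therefore has probability at least $1/3$ when the outcomes come from our sampler for $P_0$. Simulate $k$ independent runs on such samples, each for at most $8k$ steps, and keep the formulas whose components were tested. At most $8k^2\le k^3/2$ formulas remain. With probability at least $1-(2/3)^k$, one of them is satisfiable.

To solve SAT, take $k$ large enough for the input formula and start with a list containing only that formula. Replace every formula in the list by its two restrictions on the next variable. Pad the list to length $k^3$ with copies, shorten it as above, and repeat. One gadget serves for all of the at most $k$ rounds. A satisfiable input yields a satisfying assignment with probability at least $3/4-o(1)$, and we accept only after checking one. Thus NP = RP. ∎

**Proof of Theorem 6.** We use additive secret sharing, as in private circuits [21]. Let $k$ be large, and let $q$ be the least power of two exceeding $k$. The circuit has inputs $b_1,\dots,b_k\in\{0,1\}$ and $s_{ij}\in\mathbb Z_q$, for $i\le k$ and $1\le j\le m$. Encoder $i$ holds the inputs with index $i$ and computes

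$$s_{i0}=b_i-\sum_{j\ge1}s_{ij}\pmod q .$$

For $0\le j\le m$, adder $j$ outputs $\sum_is_{ij}\bmod q$. Let $E$ be the gate penalty, and put

$$F_h=-WE+\frac{4h}{\sqrt k}\sum_i(2b_i-1).$$

A polynomial $W$ makes incorrect computations have total probability at most $1/k$. On correct computations the inputs are independent, the input shares are uniform, and $2b_i-1$ has mean $h\tanh(4/\sqrt k)$. Apply Lemma 11 with $\xi=1/k$ and at least $k$ terminals per copy. Then $k\le N\le k^{O(1)}$.

Any $m$ tests involve at most $m$ wires. These meet at most $m$ encoders and miss at least one of the $m+1$ adders. For an encoder that is not met, the shares sent to the adders that are met are uniform and independent of $b_i$. So the law of these wires depends on $h$ only through at most $m$ bits $b_i$. The two laws of the tests are therefore within $O(m/\sqrt k)$ in total variation. For a uniform binary hypothesis, this distance bounds the mutual information.

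On the other hand, the $O(\log k)$ output wires determine $\sum_ib_i$. By Hoeffding's inequality, comparing this sum with $k/2$ gives $H$ with error at most $e^{-8}+o(1)$. All output wires can be read correctly with probability $1-o(1)$ by taking the majority of $O(\log k)$ terminals for each. This uses $O(\log^2N)$ tests. ∎
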